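# A splitting iteration is optimal among first-order and low-degree estimators in noisy single-index models

Claude

*Autonomous unpublished manuscript*

## Abstract

Relax-and-split methods compute stationary points of nonconvex objectives for phase retrieval and semi-supervised classification. We ask how accurate such methods, and their competitors, can be. Our setting is a single-index model with $m$ samples in dimension $n$ and $m/n\to\alpha$. The hidden direction is uniformly random, the features are standard Gaussian orthogonally to it, and the index contains a fixed, arbitrarily small amount of Gaussian noise.

We prove an explicit lower bound on the limiting mean squared error. It holds for every estimator that makes $n^{1/21}$ adaptive matrix-vector products and then evaluates a polynomial of degree $n^{1/21}$ in the whole data matrix. The bound is exact when the observations are informative about the mean of the index and $\alpha$ avoids a countable set. It is then attained by Bayes approximate message passing, a splitting iteration with a separable proximal step. Thus, for these models, the conjectured optimality of message passing holds for first-order and low-degree estimators, at polynomial degree and including regimes where exhaustive search does far better.

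## 1 Introduction

Many estimators for high-dimensional data solve a *nonconvex-composite* problem
$$\min_x\ \sum_{i=1}^m h_i(\langle a_i,x\rangle)+g(x),\tag{1}$$
where $g$ is convex and the $h_i$ need not be. The relax-and-split (RS) method of Zheng and Aravkin (2018) alternates a separable proximal step with a regularized least squares step in $A=[a_1,\dots,a_m]^\top$. Its nonconvex theory guarantees stationarity for a relaxation. It leaves open how well the signal can be recovered, which loss should be used, and whether a different kind of algorithm would do better.

We study these questions in the following model.

**Assumption 1.** The direction $\theta$ is uniform on the unit sphere of $\mathbb R^n$. We observe $A$ and $b=(b_1,\dots,b_m)$, where
$$a_i=s_i\theta+(I-\theta\theta^\top)z_i,\qquad s_i=\xi_i+\omega e_i .\tag{2}$$
The pairs $(\xi_i,b_i)$ are i.i.d. from a fixed law on a Euclidean space, with $\mathbb E\xi_i^2<\infty$. The variables $z_i\sim N(0,I_n)$, $e_i\sim N(0,1)$, $\theta$ and these pairs are mutually independent. The number $\omega>0$ is fixed, and $m/n\to\alpha\in(0,\infty)$.

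### 1.1 Examples

**Example 1 (Phase retrieval with outliers).** Let $a_i\sim N(0,I_n)$, and let $\tilde s_i$ be $\langle a_i,\theta\rangle$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. We observe $b_i=|\tilde s_i|$, except that each observation is replaced by an independent outlier with a fixed probability. This is (2) with $\xi_i=\tilde s_i/(1+\sigma^2)$ and $\omega^2=\sigma^2/(1+\sigma^2)$.

**Example 2 (Generalized linear models).** In Example 1, $b_i$ may be any random function of $\tilde s_i$. This covers probit regression, quantized measurements and symmetric mixtures of regressions.

**Example 3 (Semi-supervised classification).** Let $y_i=\pm1$ be a class label and $\xi_i=\beta y_i$. We see $b_i=y_i$ with probability $\rho$, and $b_i=0$ otherwise. The choice $\omega=1$ gives two spherical Gaussians. For balanced classes with $\beta^2+\omega^2=1$, the features have identity covariance, so principal components do not reveal the clusters. We call this the *whitened* model.

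### 1.2 The Optimal Error

The answer is expressed through a scalar problem. For one sample $(s,b)$, let $X(\gamma)=\gamma s+W(\gamma)$, where $W$ is an independent Brownian motion. Define
$$\operatorname{mmse}(\gamma)=\mathbb E\operatorname{Var}(s\mid X(\gamma),b),\qquad 
\Psi(\gamma)=\alpha\big[\mathbb Es^2+\gamma-(1+\gamma)^2\operatorname{mmse}(\gamma)\big],$$
$$\gamma_*=\inf\{\gamma>0:\Psi(\gamma)<\gamma\}.$$

**Contributions.** Under Assumption 1 we prove the following.

- No estimator built from $n^{1/21}$ adaptive matrix-vector products and a polynomial of degree $n^{1/21}$ has mean squared error below $1/(1+\gamma_*)-o(1)$ (Theorem 2). This is the main result. It needs no assumption on the fixed points of $\Psi$, and it has a version for $\theta\theta^\top$ that applies to sign-symmetric problems.
- If $\mathbb E[s\mid b]\not\equiv0$ and $\alpha$ is outside a countable set, the bound is attained by a splitting iteration (Theorem 1). The iteration and the method used to analyze it are known.
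- For whitened semi-supervised classification, we identify an instance of (1) whose approximate stationary points attain the bound for such $\alpha$. We also show that the bound can be far above the error of exhaustive search (Section 4).

The lower bound is unconditional, but it concerns the stated class of estimators and not all polynomial-time algorithms.

### 1.3 Related Work

Approximate message passing (AMP) for generalized linear models is due to Rangan (2011). Barbier et al. (2019) computed the information-theoretic error in these models and found regions where AMP falls short of it. It is widely conjectured that no efficient noise-tolerant method does better there.

Two kinds of evidence support the conjecture. Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) proved that AMP is optimal among first-order methods with a bounded number of iterations. Schramm and Wein (2022) introduced lower bounds for estimation by low-degree polynomials, where superlogarithmic degree is the usual proxy for polynomial time.

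The closest results of the second kind concern other models. Montanari and Wein (2022) matched the exact AMP error in rank-one matrix estimation at bounded degree. Sohn and Wein (2025) reached degree $n^{c}$ and located sharp thresholds below which polynomials have trivial error; Fu and Sohn (2026) treat tensors. For single-index models, Damian et al. (2024) determined the order of the sample size needed for nontrivial recovery. We know of no earlier low-degree bound that matches the AMP error in single-index models when that error is nontrivial and larger than the Bayes error.

For Example 3, Lelarge and Miolane (2019) computed the Bayes risk in the spherical case. Azar and Nadler (2024) gave low-degree testing bounds for sparse means. Davis, Díaz and Wang (2021) conjectured a computational gap for clustering with unknown covariance.

Our proof borrows several ideas: the cumulant bound of Schramm and Wein, the dual certificates of Sohn and Wein, conditioning on an iteration (Bolthausen, 2014, 2018), Gaussian query arguments (Simchowitz et al., 2018), and stochastic localization (Eldan, 2013). We add a recursion that bounds all the relevant cumulants without enumerating graphs, and a blockwise conditioning scheme that makes this recursion applicable at a nontrivial fixed point.

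### 1.4 Road map

Section 2 fixes notation. Section 3 states the results and reduces the lower bound to two propositions. Section 4 returns to the examples. The remaining proofs are in Appendix A.

## 2 Notation and Preliminaries

**Norms.** For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. The operator norm is $\|\cdot\|_{\rm op}$. Orthogonal projections onto $F$ and $F^\perp$ are written $P_F$ and $P_F^\perp$. Constants $c,C$ do not depend on $n$. "With high probability" means with probability $1-o(1)$.

**The scalar channel.** Put $\Lambda_\gamma(X;b)=\log\mathbb E[e^{Xs-\gamma s^2/2}\mid b]$. The posterior mean and variance of $s$ are $\mu=\Lambda_\gamma'$ and $V=\Lambda_\gamma''$, evaluated at $X(\gamma)$. Define
$$S(\gamma)=(1+\gamma)\mu-X(\gamma)=\mathbb E[s-W(\gamma)\mid X(\gamma),b].$$
The filtering equations (Liptser and Shiryaev, 2001) state that $dX=\mu\,d\gamma+d\widetilde W$ and $d\mu=V\,d\widetilde W$ for a Brownian motion $\widetilde W$. Hence $dS=((1+\gamma)V-1)\,d\widetilde W$. So $S$ is a continuous martingale, and
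$$\Psi(\gamma)=\alpha\,\mathbb ES(\gamma)^2,\qquad \Psi'(\gamma)=\alpha\,\mathbb E\big((1+\gamma)V-1\big)^2 .\tag{3}$$
We use the derivative only when $V$ is bounded, in which case $\Psi$ is $C^1$. In general $\Psi$ is continuous and nondecreasing. It is bounded because $V\ge\omega^2/(1+\gamma\omega^2)$, so $\gamma_*<\infty$.

**Proximal form.** Let $\Lambda_\gamma^*$ be the convex conjugate of $\Lambda_\gamma$, and set
$$h_\gamma(w;b)=\Lambda^*_\gamma(w;b)-\tfrac{1+\gamma}{2}w^2,\qquad \nu=\tfrac1{1+\gamma}.\tag{4}$$
Expanding the square shows that $\operatorname{prox}_{\nu h_\gamma}(\nu X)=\Lambda_\gamma'(X;b)$. The loss $h_\gamma$ is in general nonconvex.

## 3 Optimality Analysis

### 3.1 The Splitting Iteration

**Algorithm 1 (Bayes AMP in split form).** Start from $x^0=0$, $S^{-1}=0$ and $\gamma_0=0$. With $\nu_k=1/(1+\gamma_k)$, repeat:

1. $X^k\leftarrow Ax^k-S^{k-1}$.
2. $w^k\leftarrow\operatorname{prox}_{\nu_kh_{\gamma_k}}(\nu_kX^k)$ coordinatewise, and $S^k\leftarrow w^k/\nu_k-X^k$.
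3. $x^{k+1}\leftarrow A^\top S^k/n-c_kx^k$, where $c_k=\alpha\big((1+\gamma_k)\operatorname{mmse}(\gamma_k)-1\big)$.
4. $\gamma_{k+1}\leftarrow\Psi(\gamma_k)$.

The output is $\hat x^k=\nu_kx^k$.

Step 2 has the form of the proximal step in RS. The least squares solve is replaced by a matrix-vector product, and steps 1 and 3 carry memory terms.

**Theorem 1.** *Let Assumption 1 hold with $\mathbb E[s\mid b]\not\equiv0$, and let $\alpha$ lie outside a countable set determined by the law of $(s,b)$. For every $\varepsilon>0$, a fixed number of iterations of Algorithm 1 gives*
$$\|\hat x^k-\theta\|^2\le\frac1{1+\gamma_*}+\varepsilon$$
*with high probability. If the maps $(X^k,b)\mapsto S^k$ are not Lipschitz, they are replaced by Lipschitz approximations and the scalar coefficients are adjusted, as in Appendix A.6.*

### 3.2 The Lower Bound

**Definition.** A *$Q$-limited estimator* has two stages. First it reads $b$ and makes at most $Q$ queries $x\mapsto Ax$ or $w\mapsto A^\top w$. Each query may be any measurable function of $b$ and the earlier answers. It then outputs an array whose entries are polynomials of degree at most $Q$ in the entries of $A$. Their coefficients may be any measurable functions of $b$ and the answers. Independent randomness is allowed.

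The first stage alone includes RS and trimmed RS with iterative inner solvers, within a total budget of $Q$ products. The losses, the regularizer and the continuation schedule are arbitrary. The second stage alone is the usual low-degree class.

**Theorem 2.** *Let Assumption 1 hold, and fix $j\ge1$. Uniformly over $n^{1/21}$-limited estimators $f$,*
$$\mathbb E\|f-\theta^{\otimes j}\|^2\ \ge\ 1-\Big(\frac{\gamma_*}{1+\gamma_*}\Big)^{j}-o(1).$$
*In particular, $\mathbb E\|f-\theta\|^2\ge 1/(1+\gamma_*)-o(1)$.*

### 3.3 Reduction to a Residual Problem

We reveal to the estimator, free of charge, information as good as a converged run of Algorithm 1. We then show that polynomials learn almost nothing from the rest of $A$. The second step is the following proposition, in which the samples need not be independent.

**Proposition 3.** *Let $A=v\theta^\top+Z(I-\theta\theta^\top)\in\mathbb R^{N\times n}$, where $\theta$ is uniform on the sphere, $Z$ is standard Gaussian, and $v,\theta,Z$ are independent. Suppose $v$ is a bounded random vector plus an independent $N(0,\tilde\omega^2I)$ vector, with $c\le\tilde\omega\le C$. Let $\kappa_1=\mathbb Ev$, let $\kappa_2=\operatorname{Cov}(v)-I$, and let $\kappa_p$ be the $p$-th cumulant tensor of $v$ for $p\ge3$.*

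*Let $\lambda<1$ be fixed. Suppose that $r>0$, $K\ge1$ and an integer $D\ge1$ satisfy $D=o(r^2\sqrt n)$, $rKD=o(1)$, and*
$$\|\kappa_1\|=o(r\sqrt n),\qquad \|\kappa_2\|^2+D\|\kappa_2\|_{\rm op}^2\le\lambda^2n,\qquad \|\kappa_{p+1}\|\le p!\sqrt n\,K^{p-1}\quad(2\le p<D).\tag{5}$$
*Then, for large $n$ and each $1\le j\le D$, there is a random tensor $u_j$ with $\mathbb E\|u_j\|^2\le2r^{2j}$ such that*
$$\mathbb E[\theta^{\otimes j}f(A)]=\mathbb E[u_jf(A)]$$
*for every polynomial $f$ of degree at most $D$.*

For the first step it is convenient to have some regularity.

**Assumption 2.** Given $b$, the variable $\xi$ lies in an interval of fixed length $L$. Moreover $\Psi(0)>0$, and the least fixed point $\bar\gamma$ of $\Psi$ satisfies $\Psi'(\bar\gamma)<1$.

**Lemma 4.** *Let Assumption 1 hold and let $\Psi(\Gamma)<\Gamma$. One can enlarge the observations $b_i$ so that Assumptions 1 and 2 both hold, with $\bar\gamma<\Gamma$.*

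**Proposition 5.** *Let Assumptions 1 and 2 hold, let $\Gamma>\bar\gamma$, and fix a strategy making at most $n^{1/21}$ queries. There are a $\sigma$-field $\mathcal H$ containing $b$ and the answers, and $\mathcal H$-measurable subspaces $F\subset\mathbb R^m$ and $U\subset\mathbb R^n$ with $\dim U=o(n)$, such that $P_U\theta$ and $A-P_F^\perp AP_U^\perp$ are $\mathcal H$-measurable. On an event in $\mathcal H$ of probability $1-o(1)$:*

1. *$\|P_U\theta\|^2\le\Gamma/(1+\Gamma)$.*
2. *Conditionally on $\mathcal H$, the matrix $P_F^\perp AP_U^\perp$, viewed on $F^\perp\times U^\perp$, satisfies the hypotheses of Proposition 3. Its direction is $P_U^\perp\theta/\|P_U^\perp\theta\|$, and $D=\lfloor n^{1/20}\rfloor$, $r^2=D\log n/\sqrt n$.*

*The estimates are uniform over strategies.*

The first condition in (5) will hold because the iteration has converged. The second will hold because $\|\kappa_2\|^2/n$ is at most about $\Psi'(\bar\gamma)$.

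**Proof of Theorem 2.** Condition on the estimator's randomness. Take $\Gamma$ with $\Psi(\Gamma)<\Gamma$. Enlarging $b$ only enlarges the class of estimators, so Lemma 4 lets us apply Proposition 5.

Condition on $\mathcal H$ in the good event. Then $f$ is a polynomial of degree at most $D$ in the residual matrix. Expand $(P_U\theta+P_U^\perp\theta)^{\otimes j}$, and replace each positive tensor power of the residual direction by its counterpart from Proposition 3. This gives a tensor $u$ with
$$\mathbb E[\langle f,\theta^{\otimes j}\rangle\mid\mathcal H]=\mathbb E[\langle f,u\rangle\mid\mathcal H],\qquad \mathbb E[\|u\|^2\mid\mathcal H]\le\Big(\frac{\Gamma}{1+\Gamma}\Big)^j+O(r).$$
Therefore
$$\mathbb E[\|f-\theta^{\otimes j}\|^2\mid\mathcal H]=1+\mathbb E[\|f-u\|^2-\|u\|^2\mid\mathcal H]\ge1-\Big(\frac{\Gamma}{1+\Gamma}\Big)^j-O(r).$$
Take expectations, let $n\to\infty$, and then let $\Gamma$ approach $\gamma_*$. ∎

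## 4 Machine Learning Applications

### 4.1 Semi-Supervised Classification

In Example 3 with balanced classes, $\beta>0$ and $\rho>0$, both theorems apply. They identify the optimal error among limited estimators for all but countably many $\alpha$. This error is reached within the class (1).

**Corollary 6.** *Consider the whitened model with $0<\beta<1$, $\rho>0$ and $\alpha$ as in Theorem 1. Let*
$$\Phi(x)=\sum_{i=1}^mh_{\gamma_*}(\langle a_i,x\rangle;b_i)+\frac n2\|x\|^2 .$$
*For every $\varepsilon>0$ and each sufficiently large fixed $k$, with high probability $\|\nabla\Phi(\hat x^k)\|\le\varepsilon n$ and $\|\hat x^k-\theta\|^2\le1/(1+\gamma_*)+\varepsilon$.*

For a labeled sample the loss is quadratic. For an unlabeled one, its second derivative $1/V-(1+\gamma_*)$ is smallest on the decision boundary. It plays the role of the loss $\log(1+e^{-|w|})$ used by Zheng and Aravkin.

The lower bound is computational and cannot be obtained from information theory.

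**Corollary 7.** *In the whitened model, fix $0<\beta<1$ and $\varepsilon>0$. There are $\alpha,\rho>0$ such that, for large $n$, exhaustive search has mean squared error at most $\varepsilon$, while every $n^{1/21}$-limited estimator has mean squared error at least $1-\varepsilon$.*

### 4.2 Phase Retrieval

In Example 1 the sign of $\theta$ is not identifiable, so the relevant case of Theorem 2 is $j=2$. It bounds the accuracy of limited estimators for every outlier law, whatever loss or trimming rule they use. Theorem 1 does not apply, because $\mathbb E[s\mid b]\equiv0$. It does apply once a positive fraction of the measurements retain their signs. For symmetric models, AMP needs a spectral start (Mondelli and Venkataramanan, 2021), which we do not analyze.

## 5 Discussion

In the models of Theorem 1, separable proximal steps and matrix-vector products achieve everything that polynomials of degree $n^{1/21}$ can achieve. A bounded number of iterations comes arbitrarily close to this optimum, and $n^{1/21}$ iterations cannot pass it.

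We have not optimized the exponent. The proof uses the uniform prior on $\theta$, the known isotropic Gaussian noise, and $\omega>0$. Sparse priors, the exact error under unknown covariance, and structured matrices such as masked Hadamard transforms are not covered.

## Appendix A. Proofs of Sections 3 and 4

### A.1 Proof of Proposition 3

**A norm on polynomials.** Let $t=(t_{ic})$ be an $N\times n$ matrix of indeterminates. Declare distinct monomials orthogonal, and give $\prod t_{ic}^{d_{ic}}$ the squared norm $\prod d_{ic}!$. This is the Fock norm. It is invariant under orthogonal changes of variables, and multiplication by $t_{ic}$ is adjoint to $\partial_{ic}$. For arrays of polynomials we sum the squared norms of the entries.

Let $\mathcal I$ be a set of variables, and let $\mathcal N_{\mathcal I}$ multiply each monomial by its degree in those variables. Then
$$\Big\|\sum_{a\in\mathcal I}t_aY_a\Big\|^2\le\sum_{a\in\mathcal I}\langle Y_a,(1+\mathcal N_{\mathcal I})Y_a\rangle .$$
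Indeed, components of different $\mathcal I$-degree are orthogonal. On degree $d$, the adjoint of this map is the gradient, and $\|\nabla_{\mathcal I}P\|^2=(d+1)\|P\|^2$ for $P$ of $\mathcal I$-degree $d+1$.

For arrays $Y$ of degree less than $D$ and any matrix $\kappa$, it follows that
$$\Big\|\sum_{i,c}t_{ic}Y_{ic}\Big\|^2\le D\|Y\|^2,\tag{6}$$
$$\|\kappa\,tY\|^2\le(\|\kappa\|^2+D\|\kappa\|_{\rm op}^2)\|Y\|^2,\qquad \|t^\top Y\|^2\le(n+D)\|Y\|^2.\tag{7}$$
For the first bound in (7), make $\kappa$ diagonal by a singular value decomposition, apply the preceding inequality to each row of $t$, and note that the row degrees sum to at most $D$. The second bound is the first for $t^\top$ and $\kappa=I_n$. In all three bounds, $Y$ may carry further free indices.

**A moment recursion.** Define $\mathcal C(y)=\log\mathbb Ee^{\langle y,v\rangle}-\|y\|^2/2$ and $H=\mathcal C(t\theta)$. Then
$$\mathbb E[e^{\langle t,A\rangle}\mid\theta]=e^{\|t\|^2/2+H},\qquad \nabla\mathcal C(y)=\sum_{p\ge0}\frac{\kappa_{p+1}[y^{\otimes p}]}{p!},$$
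where $\|t\|^2$ in the exponent means $\sum t_{ic}^2$. Consider the formal power series
$$M_j=\frac{\mathbb E_\theta[\theta^{\otimes j}e^H]}{\mathbb E_\theta e^H},\qquad Y_j=\frac{\mathbb E_\theta[\theta^{\otimes j}\otimes\nabla\mathcal C(t\theta)\,e^H]}{\mathbb E_\theta e^H}.$$
A superscript $\le d$ denotes truncation to degree $d$. We claim that
$$\|M_j^{\le d}\|\le r^j\qquad\text{for }d\le D,\ j+d\le2D.\tag{8}$$

Integration by parts on the sphere gives $(n-1)\mathbb E[\theta\phi]=\mathbb E[\nabla\phi-\theta\langle\theta,\nabla\phi\rangle]$. Apply it to the entries of $\theta^{\otimes j}e^H$, using $\nabla_\theta H=t^\top\nabla\mathcal C(t\theta)$. We get
$$(n-1+j)M_{j+1}=B_j+t^\top Y_j-t:Y_{j+2}.\tag{9}$$
Here $B_j$ is a sum of $j$ index permutations of $I_n\otimes M_{j-1}$, and the colon contracts both indices of $t$ as in (6).

We prove (8) by induction on $d$, and for fixed $d$ by induction on $j$, starting from $M_0=1$. Suppose $j+1+d\le2D$. For $i\in\{j,j+2\}$, the $p$-th term of $Y_i^{\le d-1}$ is a contraction of $\kappa_{p+1}/p!$, of $p$ copies of $t$, and of $M_{i+p}^{\le d-1-p}$. The induction hypothesis covers the last factor, since $i+d-1\le2D$. Use (7) for $p=1$, and use (6) $p$ times for $p\ge2$. By (5),
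$$\|Y_i^{\le d-1}\|\le r^i\sqrt n\Big(o(r)+\lambda r+\sum_{p\ge2}K^{p-1}D^{p/2}r^p\Big)=(\lambda+o(1))\sqrt n\,r^{i+1}.$$
The last step uses $rKD=o(1)$, and the error is uniform in $i$ and $d$. When $d=0$ these terms are absent. Now (6), (7) and (9) give
$$(n-1)\|M_{j+1}^{\le d}\|\le2D\sqrt n\,r^{j-1}+\big(\sqrt{n+D}+r^2\sqrt D\big)(\lambda+o(1))\sqrt n\,r^{j+1}=(\lambda+o(1))\,n\,r^{j+1}.$$
Since $\lambda<1$, this proves (8) for large $n$.

**The certificate.** Put $P=M_j^{\le D}$. Given $\theta$ and the bounded part of $v$, the matrix $A$ has a Gaussian density $\varphi$. Its rows are independent with covariance $\Sigma=I+(\tilde\omega^2-1)\theta\theta^\top$. Define
$$u_j=\frac{P(-\nabla)\varphi}{\varphi}(A).$$
Integrating by parts in $A$ and then averaging gives
$$\mathbb E[u_je^{\langle t,A\rangle}]=P(t)\,e^{\|t\|^2/2}\,\mathbb E_\theta e^H .$$
By the definition of $M_j$, this agrees with $\mathbb E[\theta^{\otimes j}e^{\langle t,A\rangle}]$ through degree $D$. That is the required identity.

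To bound the norm, write an entry of $P$ as $\sum_d\langle P_d,t^{\otimes d}\rangle$ with $P_d$ symmetric. Its squared Fock norm is $\sum_dd!\|P_d\|^2$. By orthogonality of Hermite polynomials, the corresponding entry of $u_j$ has conditional second moment
$$\sum_dd!\,\langle P_d,(I_N\otimes\Sigma^{-1})^{\otimes d}P_d\rangle.$$
We have $\Sigma^{-1}=I+c'\theta\theta^\top$ with $|c'|\le C$. For an independent copy $\theta'$,
$$\|\mathbb E(\theta\theta^\top)^{\otimes i}\|^2=\mathbb E\langle\theta,\theta'\rangle^{2i}\le2^ii!/n^i.$$
The hypotheses imply $D=o(\sqrt n)$. So for $d\le D$,
$$\|\mathbb E(\Sigma^{-1})^{\otimes d}\|_{\rm op}\le\sum_{i\ge0}\frac{(CD/\sqrt n)^i}{\sqrt{i!}}=1+o(1).$$
Thus $\mathbb E\|u_j\|^2\le2\|P\|^2\le2r^{2j}$. ∎

### A.2 Proof of Lemma 4

First append to $b$ the integer $R_L$ nearest to $\xi/L$, and let $\operatorname{mmse}_L$ be the new error function. As $L\to\infty$, almost surely $R_L=0$ eventually and $\mathbb E[s\mid X,b,R_L=0]\to\mathbb E[s\mid X,b]$. Fatou's lemma gives $\operatorname{mmse}_L(\Gamma)\to\operatorname{mmse}(\Gamma)$. Fix $L$ so large that $\Psi(\Gamma)<\Gamma$ still holds. Now $V$ is bounded, and (3) gives $\operatorname{mmse}_L'=-\mathbb EV^2<0$.

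Next append $y=\epsilon s+\sqrt\epsilon\,z$, with $z$ an independent standard Gaussian. The representation (2) persists, with $\xi$ replaced by $(\xi+\omega^2y)/(1+\epsilon\omega^2)$ and $\omega^2$ by $\omega^2/(1+\epsilon\omega^2)$. The interval condition also persists. The new map is
$$\Psi_\epsilon(\gamma)=\alpha\big[\mathbb Es^2+\gamma-(1+\gamma)^2\operatorname{mmse}_L(\gamma+\epsilon)\big].$$
It satisfies $\partial_\epsilon\Psi_\epsilon>0$. For small $\epsilon>0$ we therefore have $\Psi_\epsilon(0)>0$ and $\Psi_\epsilon(\Gamma)<\Gamma$. Its least fixed point lies in $(0,\Gamma)$, and the derivative there is at most one.

By the implicit function theorem, the positive solutions of $\Psi_\epsilon(\gamma)=\gamma$ form a $C^1$ graph $\epsilon=\epsilon(\gamma)$ over an open set. A solution has $\Psi_\epsilon'(\gamma)=1$ exactly when $\epsilon'(\gamma)=0$. By Sard's theorem, almost every $\epsilon$ avoids this. ∎

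### A.3 The Revealing Procedure

Sections A.3–A.5 prove Proposition 5. In them, $\gamma_k$ is a random sequence defined below. Set
$$D=\lfloor n^{1/20}\rfloor,\qquad T=\lceil n^{1/21}\rceil.$$
Partition the samples into $J=O(\sqrt n)$ blocks, each of size between $\sqrt n$ and $2\sqrt n$.

We reveal information in $T$ rounds. The history $\mathcal H_k$ after $k$ rounds determines a number $\gamma_k$, a vector $X_k\in\mathbb R^m$, and subspaces $F_k\subset\mathbb R^m$ and $U_k\subset\mathbb R^n$. The space $F_k$ is a direct sum of $2k$-dimensional spaces, one supported on each block. Initially $\mathcal H_0=\sigma(b)$ and all four objects are zero.

Let $\pi_k$ be the product probability measure
$$\pi_k(ds)\propto\prod_ie^{X_{k,i}s_i-\gamma_ks_i^2/2}\,\mathbb P(ds_i\mid b_i).$$
Let $\mu_k$ be its mean, and put $S_k=(1+\gamma_k)\mu_k-X_k$. Define also
$$A_k=P_{F_k}^\perp AP_{U_k}^\perp,\qquad \theta_k=\sqrt{1+\gamma_k}\,P_{U_k}^\perp\theta,\qquad v_k=\frac{P_{F_k}^\perp((1+\gamma_k)s-X_k)}{\sqrt{1+\gamma_k}}.$$
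We maintain three properties.

- **(I1)** The history determines $P_{U_k}\theta$, $P_{F_k}s$ and $A-A_k$. Also $\|P_{U_k}\theta\|^2=\gamma_k/(1+\gamma_k)$.
- **(I2)** Given $(\mathcal H_k,s)$, the vector $\theta_k$ is uniform on the sphere of $U_k^\perp$. Given $\theta_k$ as well, $Z_k=A_k-v_k\theta_k^\top$ is standard Gaussian on $F_k^\perp\otimes(U_k+\mathbb R\theta_k)^\perp$.
- **(I3)** Given $\mathcal H_k$, the law of $s$ is $\pi_k$ conditioned on the known value of $P_{F_k}s$. In particular, the blocks are independent.

They hold for $k=0$. Each $\pi_k$ has a positive continuous density, so conditioning in (I3) means restricting that density to an affine subspace. Degenerate cases of probability zero are ignored below.

**First half of a round.** Let $w$ or $x$ be the estimator's next query, and set any unused query vector to zero. In each block, add two orthonormal vectors orthogonal to $F_k$, chosen so that the enlarged space $F_{k+1}$ contains $S_k$ and $w$. Let $E_k$ be the $m\times2J$ matrix of new vectors. Reveal
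$$R=E_k^\top A_k=(E_k^\top v_k)\theta_k^\top+E_k^\top Z_k .$$
Let $U'$ be spanned by the rows of $R$ and by $P_{U_k}^\perp x$. Reveal $P_{U'}\theta_k$, and set
$$U_{k+1}=U_k\oplus U',\qquad\delta=\|P_{U'}\theta_k\|^2,\qquad1+\gamma_{k+1}=\frac{1+\gamma_k}{1-\delta},\qquad\Delta_k=\gamma_{k+1}-\gamma_k .$$

These data determine $E_k^\top v_k=RP_{U'}\theta_k$, and hence $E_k^\top s$. By (I2), their conditional law depends on $s$ only through $E_k^\top s$. So their effect on the posterior of $s$ is exactly to condition on $E_k^\top s$.

Write $\theta_k=\sqrt\delta\,e+\sqrt{1-\delta}\,\theta_{k+1}$, with $e\in U'$ a unit vector. Given the revealed data and $s$, invariance under rotations fixing $U_{k+1}$ shows that $\theta_{k+1}$ is uniform on the sphere of $U_{k+1}^\perp$.

**Second half of a round.** Put $\eta=\sqrt{1-\delta}\,e-\sqrt\delta\,\theta_{k+1}$, and abbreviate $P^\perp=P^\perp_{F_{k+1}}$. There is an orthogonal decomposition
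$$(U_k+\mathbb R\theta_k)^\perp=(U'\cap e^\perp)\oplus\mathbb R\eta\oplus(U_{k+1}+\mathbb R\theta_{k+1})^\perp .$$
Given $s$, $\theta$ and everything revealed so far, the restrictions of $P^\perp Z_k$ to these three spaces are independent standard Gaussians.

Reveal the first restriction, which is pure noise. Let $g_k$ be $P^\perp Z_k\eta$ plus an independent standard Gaussian vector in $F_{k+1}$. Then $g_k\sim N(0,I_m)$ is independent of $s$, $\theta$ and the past. Reveal
$$X_{k+1}=X_k+\Delta_ks+\sqrt{\Delta_k}\,g_k.$$
Bayes' rule gives (I3) at step $k+1$. Using $\Delta_k=\delta(1+\gamma_{k+1})$, we compute
$$P^\perp A_ke=P^\perp\big(\sqrt\delta\,v_k+\sqrt{1-\delta}\,g_k\big)=P^\perp\Big(\sqrt{\tfrac{1-\delta}{\Delta_k}}\,(X_{k+1}-X_k)-\sqrt{\tfrac{\delta}{1+\gamma_k}}\,X_k\Big),$$
$$P^\perp A_k\theta_{k+1}=P^\perp\big(\sqrt{1-\delta}\,v_k-\sqrt\delta\,g_k\big)=v_{k+1}.$$
The first identity shows that $A_k-A_{k+1}=E_kR+P^\perp A_kP_{U'}$ is known, which gives (I1). The second identity and the untouched third restriction give (I2). The estimator's query is answered, because $A_{k+1}^\top w=0$ and $A_{k+1}x=0$.

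**Two consequences.** Since $g_k$ is independent of the past, including $\Delta_k$, we can interpolate with independent Brownian bridges and continue independently after $\gamma_T$. This gives
$$X_k=\gamma_ks+W(\gamma_k)$$
for an $m$-dimensional Brownian motion $W$ independent of $(s,b)$. Thus $S_k=S(\gamma_k)$, where $S(\cdot)$ now consists of $m$ i.i.d. copies of the martingale in Section 2.

Second, let $\delta_0$ be the squared norm of the projection of $\theta_k$ onto the row space of $R$. Then
$$\frac{\delta_0}{1-\delta_0}=\max_{c\neq0}\frac{\langle c,E_k^\top v_k\rangle^2}{\|Z_k^\top E_kc\|^2}.$$
The Gaussian matrix $E_k^\top Z_k$ has $2J$ rows and $n-o(n)$ effective columns, so all its singular values are $(1+o(1))\sqrt n$. Adding $x$ multiplies $1-\delta_0$ by $1-O(\log^2n/n)$, because the remaining direction is uniform. Both estimates hold in all rounds with high probability. So whenever $\gamma_k\le\Gamma$,
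$$n\Delta_k=(1+o(1))\,\|E_k^\top(s-W(\gamma_k))\|^2+O(\log^2n).\tag{10}$$

### A.4 Estimates within a Block

**Lemma 8.** *With high probability, the following holds for every block and every round. For $F=F_k$ and for $F=F_{k+1}$, the density under $\pi_k$ of the block's component of $P_Fs$, evaluated at its true value, is at least $e^{-D}$.*

**Proof.** Fix a block. Let $\ell$ be this density after a given half-round, with $\ell=1$ initially. Let $y_1,y_2,\dots$ be the inner products of $s-\mathbb E[s\mid b]$ with the basis vectors added to the block so far. Let $\chi$ be the standard Cauchy density. We claim that $\ell^{-1}\prod_i\chi(y_i)$ is a martingale.

In a first half-round, (I3) shows that $\ell$ is multiplied by the conditional density of the two new measurements. The ratio of $\chi\otimes\chi$ to this density has conditional mean one.

In a second half-round, Bayes' rule multiplies $\ell$ by $p_1/p_0$. Here $p_1$ is the true predictive density of the block's increment of $X$, and $p_0$ is its predictive density under the unconditioned measure $\pi_k$. The ratio $p_0/p_1$ also has conditional mean one. This proves the claim.

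There are $2TJ=o(n)$ pairs of a block and a half-round. By Markov's inequality, with high probability $\ell\ge n^{-2}\prod_i\chi(y_i)$ for all of them. With high probability also $\|s-\mathbb E[s\mid b]\|\le n$, and then $\chi(y_i)\ge n^{-3}$. Hence $\ell\ge n^{-6T-2}\ge e^{-D}$. ∎

Under $\pi_k$, Assumptions 1 and 2 give a representation
$$s=\mu_k+\zeta+\omega_kz,\qquad\omega_k^2=\frac{\omega^2}{1+\gamma_k\omega^2}.$$
Here $z$ is standard Gaussian, and $\zeta$ is independent of $z$, with independent centered coordinates bounded by $L$.

**Lemma 9.** *Restrict this representation to one block, and suppose $\gamma_k\le\Gamma$. Let $\dim F\le2T$, and suppose the density of $P_F(s-\mu_k)$ at $y$ is at least $e^{-D}$. Then $\|y\|^2\le CD$. Conditionally on $P_F(s-\mu_k)=y$, the vector $P_F^\perp z$ remains standard Gaussian and independent of $\zeta$, and*
$$\|\mathbb E\zeta\|^2\le CD,\qquad\|\operatorname{Cov}\zeta-\operatorname{Cov}_{\pi_k}\zeta\|\le CD.$$
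*For $2\le p\le D$, the conditional $p$-th cumulant tensor of $\zeta$ has norm at most $(Cp\,n^{1/8}D^{1/4})^p$.*

**Proof.** The density at $y$ is $\mathbb E_{\pi_k}\varphi(y-P_F\zeta)$, where $\varphi\le C^T$ is the $N(0,\omega_k^2I)$ density on $F$. Hoeffding's inequality and a net give $\pi_k(\|P_F\zeta\|>a)\le C^Te^{-ca^2}$. So the density is at most $C^Te^{-c\|y\|^2}$, and $\|y\|^2\le CD$.

The conditioning does not involve $P_F^\perp z$. It reweights the law of $\zeta$ by a density bounded by $C^Te^D\le e^{2D}$. Let $u$ be a unit vector and $M$ a symmetric matrix with $\|M\|=1$. The Hoeffding and Hanson–Wright inequalities then give the conditional bounds
$$\mathbb P(|\langle u,\zeta\rangle|>a)\le2e^{2D-ca^2},\qquad\mathbb P\big(|\zeta^\top M\zeta-\mathbb E_{\pi_k}\zeta^\top M\zeta|>a\big)\le Ce^{2D-ca}.$$
Integrating and taking suprema over $u$ and $M$ proves the estimates on the mean and covariance.

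The first tail bound also shows that $\langle u,\zeta\rangle$ has $L^p$ norm at most $C\sqrt D$ for $p\le D$. Let $\zeta_1,\zeta_2$ be independent centered copies of $\zeta$ under the conditional law. Their norms are at most $Cn^{1/4}$, so
$$\|\mathbb E\zeta_1^{\otimes p}\|^2=\mathbb E\langle\zeta_1,\zeta_2\rangle^p\le(Cn^{1/4}\sqrt D)^p .$$
The $p$-th cumulant is a sum, over set partitions, of tensor products of these moments. A partition with $i$ parts has coefficient $\pm(i-1)!$. The absolute values of the coefficients sum to at most $p^p$, which proves the last claim. ∎

### A.5 Proof of Proposition 5

**Uniform estimates.** With high probability, uniformly for $0\le\gamma\le\gamma'\le\Gamma$,
$$\frac{\|S(\gamma)\|^2}n=\Psi(\gamma)+o(1),\qquad\frac1n\sum_i\big((1+\gamma)V_i(\gamma)-1\big)^2=\Psi'(\gamma)+o(1),\tag{11}$$
$$\|S(\gamma')-S(\gamma)\|^2\le\frac m\alpha\big(\Psi(\gamma')-\Psi(\gamma)\big)+D\sqrt n .\tag{12}$$
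Statement (11) follows from (3) and the law of large numbers in $C[0,\Gamma]$. Doob's inequality supplies the integrable envelope for $S^2$.

For (12), each coordinate of $S$ has quadratic variation growing at a bounded rate, so its increments are sub-Gaussian. Bernstein's inequality gives (12) on a grid of mesh $1/n$, with error $O(\sqrt n\log n)$. With high probability, every coordinate oscillates by at most $\log n/\sqrt n$ within every grid cell. Passing to all $\gamma,\gamma'$ therefore costs another $O(\sqrt n\log n)$.

For $i\le l$, the vector $g_l$ is independent of $E_i$. So with high probability $\|E_i^\top g_l\|\le C\sqrt J$ for all $i\le l<T$. From now on we assume all these events, together with (10) and Lemma 8.

**The sequence $\gamma_k$ settles near $\bar\gamma$.** Suppose $\gamma_k\le\Gamma$. Lemmas 8 and 9, applied in each block with $F=F_{k+1}$, give the inequality in
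$$s-W(\gamma_k)=S_k+(1+\gamma_k)(s-\mu_k),\qquad\|P_{F_{k+1}}(s-\mu_k)\|\le C\sqrt{JD}.\tag{13}$$
For $i\le k$,
$$\|E_i^\top(W(\gamma_k)-W(\gamma_i))\|\le C\sqrt J\sum_{l<k}\sqrt{\Delta_l}\le C\sqrt{TJ}.$$
The columns of $E_0,\dots,E_k$ form an orthonormal basis of $F_{k+1}$, and $T\sqrt J=o(\sqrt n)$. Sum (10) over rounds $0,\dots,k$. Then use (13), the inclusion $S_k\in F_{k+1}$, and (11). This gives, uniformly in $k$,
$$\gamma_{k+1}=\frac1n\|P_{F_{k+1}}(s-W(\gamma_k))\|^2+o(1)=\frac{\|S_k\|^2}n+o(1)=\Psi(\gamma_k)+o(1).\tag{14}$$

Choose $\lambda_0<1$ and an interval $\mathcal J=[\bar\gamma-\epsilon,\bar\gamma+\epsilon]\subset(0,\Gamma)$ on which $\Psi'<\lambda_0^2$. The map $\Psi$ is nondecreasing and sends $\mathcal J$ into its interior. Also $\Psi(\gamma)-\gamma$ has a positive minimum on $[0,\bar\gamma-\epsilon]$. By (14) and induction, $\gamma_k\le\bar\gamma+\epsilon$ for all $k\le T$, and $\gamma_k\in\mathcal J$ for $k_0\le k\le T$, where $k_0$ is a constant.

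**The residual mean becomes polynomially small.** Let $d_k=\|P_{F_k}^\perp S_k\|$. For $k_0\le k<T$, the inclusion $S_k\in F_{k+1}$ and (12) give
$$d_{k+1}\le\|S_{k+1}-S_k\|\le\lambda_0\sqrt{n\Delta_k}+n^{1/4}\sqrt D .$$
Since $\|E_k^\top S_k\|=d_k$, equations (10) and (13) give
$$\sqrt{n\Delta_k}\le(1+o(1))\,d_k+Cn^{1/4}\sqrt D.$$
So $d_{k+1}\le(\lambda_0+o(1))d_k+Cn^{1/4}\sqrt D$. Because $d_{k_0}=O(\sqrt n)$ and $T/\log n\to\infty$, we conclude that
$$d_T\le Cn^{1/4}\sqrt D.\tag{15}$$

**Verification of (5).** Take $\mathcal H=\mathcal H_T$, $F=F_T$ and $U=U_T$. Let the good event consist of four conditions: $\gamma_T\in\mathcal J$, inequality (15), the second estimate of (11) at $\gamma_T$, and the conclusion of Lemma 8 for $(\pi_T,F_T)$. This event belongs to $\mathcal H$ and has probability $1-o(1)$. Part 1 follows from (I1).

By (I2) and (I3), the residual matrix has the form in Proposition 3, in dimension $n-o(n)$, with
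$$v=P_F^\perp\Big(\frac{S_T}{\sqrt{1+\gamma_T}}+\sqrt{1+\gamma_T}\,(\zeta+\omega_Tz)\Big).$$
The blocks of $\zeta$ are independent, so its cumulant tensors are block diagonal. Projection does not increase their norms. Lemma 9 and (15) therefore give
$$\|\kappa_1\|\le Cn^{1/4}\sqrt D,\qquad\|\kappa_2\|\le(\lambda_0+o(1))\sqrt n+CD\sqrt J,\qquad\|\kappa_2\|_{\rm op}\le CD.$$
For $2\le p<D$, they give
$$\frac{\|\kappa_{p+1}\|}{p!}\le\sqrt J\,(Cn^{1/8}D^{1/4})^{p+1}\le\sqrt n\,K^{p-1},\qquad K=C'n^{1/8}D^{3/4}.$$
With $r^2=D\log n/\sqrt n$, all three conditions in (5) hold for any fixed $\lambda\in(\lambda_0,1)$. Finally,
$$\frac D{r^2\sqrt n}=\frac1{\log n}\to0,\qquad rKD\le Cn^{-1/8}D^{9/4}\sqrt{\log n}\le Cn^{-1/80}\sqrt{\log n}\to0 .$$
This proves part 2. ∎

### A.6 Proof of Theorem 1

We use the state evolution theorem of Bayati and Montanari (2011) and Berthier et al. (2020), in the following form.

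Let $Z$ be an $m\times(n-1)$ standard Gaussian matrix, independent of i.i.d. square-integrable pairs $(s_i,b_i)$. For Lipschitz maps $\phi_k$, start from $u^0=0$ and $S^{-1}=0$, and iterate
$$G^k=Zu^k-S^{k-1},\qquad S^k=\phi_k(G^k,s,b),\qquad u^{k+1}=Z^\top S^k/n-\alpha\,\mathbb E[\partial_G\phi_k]\,u^k .$$
Then the empirical law of the rows of $(G^0,\dots,G^k,s,b)$ converges in probability, in Wasserstein-2 distance, to the law of $(G_0,\dots,G_k,s,b)$. The $G_i$ are centered Gaussians independent of $(s,b)$, with $G_0=0$ and $\mathbb EG_{i+1}G_{l+1}=\alpha\,\mathbb E\phi_i\phi_l$. Moreover $\langle u^i,u^l\rangle\to\mathbb EG_iG_l$. All expectations refer to the limiting law.

We may assume that $b$ is bounded, by applying an injective map. Run Algorithm 1 with $S^k=\psi_k(X^k,b)$ for Lipschitz maps $\psi_k$, and with $c_k=\alpha\,\mathbb E\partial_X\psi_k$. Write $A=s\theta^\top+Z$, where $Z$ acts on $\theta^\perp$, and write $x^k=\langle x^k,\theta\rangle\theta+u^k$.

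By induction, $\langle x^k,\theta\rangle$ converges in probability to a constant $p_k$. Replacing it by $p_k$ changes the normalized iterates by $o(1)$, since the maps are Lipschitz and $\|Z\|_{\rm op}=O(\sqrt n)$. State evolution thus applies with $\phi_k=\psi_k(p_ks+G,b)$. With $\tau_k=\mathbb EG_k^2$, Gaussian integration by parts gives
$$p_{k+1}=\alpha\,\mathbb E\Big[\Big(s-\frac{p_k}{\tau_k}G_k\Big)\psi_k\Big],\qquad\tau_{k+1}=\alpha\,\mathbb E\psi_k^2,$$
where $0/0=0$ when $k=0$.

Put $\gamma_k=p_k^2/\tau_k$. If $\psi_k$ is the conditional expectation of $s-(p_k/\tau_k)G_k$ given $(p_ks+G_k,b)$, then (3) gives $p_{k+1}=\tau_{k+1}=\Psi(\gamma_k)$. This is the choice made in Algorithm 1. Lipschitz functions are dense in $L^2$, so in general we can make $\gamma_{k+1}$ arbitrarily close to $\Psi(\gamma_k)$. The output $p_kx^k/(p_k^2+\tau_k)$ has limiting squared error $1/(1+\gamma_k)$.

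Since $\Psi(0)=\alpha\,\mathbb E(\mathbb E[s\mid b])^2>0$, the iterates of $\Psi$ from zero increase to its least fixed point $\bar\gamma(\alpha)$. The map $\Psi$ is positive and proportional to $\alpha$, so
$$\bar\gamma(\alpha)\le\gamma_*(\alpha)\le\bar\gamma(\alpha')\qquad\text{for }\alpha<\alpha'.$$
The open intervals $(\bar\gamma(\alpha),\gamma_*(\alpha))$ are therefore disjoint, and all but countably many are empty. ∎

### A.7 Proofs of the Corollaries

**Corollary 6.** The argument follows the correspondence between AMP fixed points and M-estimators described by Advani and Ganguli (2016).

Here $c\le V\le C$, so the maps in Algorithm 1 and $h'_{\gamma_*}$ are Lipschitz. State evolution and the martingale property show, by induction, that the limiting joint law of the $X^k$ is that of the $X(\gamma_k)$. Write $\approx$ for an equality whose error vanishes as $n\to\infty$ and then $k\to\infty$, with vectors in $\mathbb R^m$ normalized by $\sqrt n$. Since $\gamma_k\to\gamma_*$, we have $S^k\approx S^{k-1}$ and $x^{k+1}\approx x^k$.

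Steps 1 and 2 then give $A\hat x^k\approx w^k$, and (4) gives $h'_{\gamma_*}(w^k)\approx-S^k$. Because $\mathbb Es^2=1$, we have $c_k=-\Psi(\gamma_k)/(1+\gamma_k)$, so $1+c_k\to1/(1+\gamma_*)$. Step 3 now gives $A^\top S^k/n\approx\hat x^k$. Hence $\nabla\Phi(\hat x^k)/n\approx0$. The error bound was proved in A.6. ∎

**Corollary 7.** Let $\rho\le1/2$, and maximize the average of $|\langle a_i,x\rangle|$ over the unlabeled samples, subject to $\|x\|=1$. With $a=\beta|\langle x,\theta\rangle|$, the population value is $\mathbb E|ay+\sqrt{1-a^2}\,z|$. Its derivative in $a$ is
$$\int_{-a}^a\varphi(u)\,du-2a\varphi(a),$$
where $\varphi$ is the $N(0,1-a^2)$ density. This is positive for $a>0$.

By symmetrization and contraction, the expected uniform deviation from the population value is $O(\alpha^{-1/2})$. So for large $\alpha$ the maximizer is arbitrarily close to $\pm\theta$ in mean square. The labeled samples are independent of it and their number tends to infinity, so they determine the sign. Fix an $\alpha$ for which the resulting error is at most $\varepsilon$.

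At $\rho=0$, formula (3) gives $\Psi(0)=\Psi'(0)=0$. Choose $\Gamma<\varepsilon/2$ with $\Psi(\Gamma)<\Gamma$. Since $\Psi$ is affine in $\rho$, this inequality persists for small $\rho>0$. Then $\gamma_*<\varepsilon/2$, and Theorem 2 applies. ∎
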